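# Can Patience Reconcile Nash with Envy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profile is envy-proof if no player can improve her utility relative to her opponent's by deviating. Yu showed that a two-player game may have no envy-proof Nash equilibrium, and that deciding existence is NP-complete. We ask whether repetition can create one. We study finite two-player games with observed actions and a common discount factor. Finite repetition never helps, but discounted infinite repetition can. We give a necessary and sufficient condition for existence with patient players, valid without any genericity assumption, and we determine the limiting set of equilibrium payoffs. Deciding the condition is $\mathrm{P}^{\mathrm{NP}}$-complete, even for symmetric games (with utilities written in binary). If stability is required after every history, a simpler condition applies and the problem is NP-complete.

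## 1 Introduction

Repetition usually makes stability easier to obtain, because a deviation can be punished. Envy interferes with this. A punishment may cost the punisher more than it costs the offender, and an envious player will then provoke it on purpose. To be stable against both selfish and envious opponents, a player needs a single strategy that deters the first kind without rewarding the second.

Yu [Yu17] introduced this double requirement for one-shot games. A profile is an *envy-proof Nash equilibrium* if no unilateral deviation raises the deviator's utility, and none raises the difference between her utility and her opponent's. We ask which games have such an equilibrium once they are repeated.

| | idle | build | raid |
|---|---|---|---|
| **idle** | 0, 0 | 3, 1 | −2, −3 |
| **build** | 1, 3 | 2, 2 | −3, −3 |
| **raid** | −3, −2 | −3, −3 | −4, −4 |

*Figure 1. This game has no envy-proof Nash equilibrium, but its discounted repetition has one for every $\delta\ge 1/2$.*

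In Figure 1, the only envy-proof profile is (idle, idle). It is not a Nash equilibrium, since building earns 1. Now let each player idle, except that she raids for one round whenever her opponent builds while she idles. A deviator who builds gains 1 and then loses at least 2. She also falls behind by 2 and then catches up by at most 1. For $\delta\ge1/2$, neither a selfish nor an envious player wants to deviate. The lead that the offender gives away pays for her punishment. In the prisoner's dilemma, on the other hand, Lemma 1 below shows that every envy-proof Nash equilibrium defects forever, at every discount factor.

We develop this observation into a complete answer to the existence question for two players.

- In Section 4 we note that finite repetition never creates an envy-proof Nash equilibrium. Neither finite nor discounted repetition creates an immune Nash equilibrium, the other notion studied in [Yu17].
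- In Section 5 we characterize the games whose discounted repetition has an envy-proof Nash equilibrium, and we find the limiting payoffs. For almost every game, the test reduces to a pure saddle point and a one-parameter family of zero-sum inequalities for each player.
- In Section 6 we prove that the existence problem is $\mathrm{P}^{\mathrm{NP}}$-complete. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, patience makes it strictly harder than the one-shot problem.
- In Section 7 we require threats to be credible. We again characterize existence, and the problem returns to being NP-complete.

## 2 Related Works and Discussion

### 2.1 Envy-Related Notions in Repeated Games

**Unbeatable strategies.** Strategies that never fall behind, or fall behind only boundedly, are studied by Duersch, Oechssler and Schipper [DOS12]. Hilbe, Traulsen and Sigmund [HTS15] study them in the prisoner's dilemma. Dimou and McAvoy [DM25] study payoff relations that one player can enforce. Our question concerns two unbeatable strategies that are also best replies to each other, in an arbitrary game.

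**Belief-free equilibria.** The closest folk theorems are those of Hörner and Lovo [HL09] and Hörner, Lovo and Tomala [HLT11], where strategies must be optimal for several payoff types. Their sufficient conditions require strict inequalities. Two envious types have exactly opposite utilities, so their individual rationality constraints always bind. Moreover, our selfish and envious types must follow the same strategy. Those theorems therefore do not decide our question.

**Safe exploitation.** The idea of risking only what an opponent has given away appears in work of Ganzfried and Sandholm [GS15] on zero-sum games. Here such gifts are spent on lowering a second utility function.

### 2.2 Techniques and Complexity

We use self-generation in the sense of Abreu, Pearce and Stacchetti [APS90]. The bound by the worst action in a support goes back to Fudenberg, Kreps and Maskin [FKM90]. One term of our safe minmax is Blackwell's approachability condition [Bla56], and the bound in Section 7 is analogous to Wen's effective minmax [Wen94]. Kamble, Loiseau and Walrand [KLW16] give the recursion for discounted vector guarantees that underlies (2), and they approximate its solution by randomized automata.

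Under long-run average payoffs, an ordinary equilibrium of a repeated two-player game can be found in polynomial time [LS05]. Testing approachability is NP-hard [MT09]. Brenguier [Bre13] studies immunity in games on graphs. Our reduction combines a literal game in the style of [CS08, Yu17] with Matsui's method [Mat96] for forcing integrality by one quadratic inequality. We know of no earlier characterization or complexity result for envy-proof Nash equilibria of general discounted games.

## 3 Definition

Let $G=(\{u_0,u_1\},\{A_0,A_1\})$ be a finite game with players $\mathcal P_0,\mathcal P_1$, and put $\bar b=1-b$. We write $u_b(x,y)$ for the expected utility of $\mathcal P_b$ when *she* plays $x$ and her opponent plays $y$. Her *lead* is
$$d_b(x,y)=u_b(x,y)-u_{\bar b}(y,x).$$
For a matrix $M$ with rows $A_b$ and columns $A_{\bar b}$, $\operatorname{val}(M)$ is its value when the row player maximizes. Inequalities between vectors, strict or weak, hold in every entry.

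In a repetition of $G$, realized actions are observed and there is no public randomization. In a finite repetition, the utility $U_b$ is the expected average of $u_b$. In the discounted game $G_\delta$, where $0<\delta<1$, it is the expectation of $(1-\delta)\sum_{t\ge1}\delta^{t-1}u_b(a_b^t,a_{\bar b}^t)$.

**Definition 3.1 (Stability notions [Yu17]).** A profile is

- a *Nash equilibrium* if no deviation by either $\mathcal P_b$ raises $U_b$;
- *envy-proof* if no deviation by either $\mathcal P_b$ raises $U_b-U_{\bar b}$;
- *immune* if no deviation by either $\mathcal P_b$ lowers $U_{\bar b}$.

Adding a constant to $u_1$ changes none of these notions. **We therefore assume $\operatorname{val}(d_0)=\operatorname{val}(d_1)=0$.** Symmetric games already satisfy this.

**Definition 3.2 (Safe actions).** A mixed action $x$ of $\mathcal P_b$ is *safe* if $d_b(x,a)\ge0$ for all $a\in A_{\bar b}$. Let $X_b$ be the polytope of safe actions, and let $B_b$ be the union of their supports.

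The envy-proof profiles of $G$ are exactly $X_0\times X_1$. We use strict complementarity for matrix games [BKS50]:
$$\begin{aligned}&d_b(a,y)=0\text{ for all }a\in B_b,\ y\in X_{\bar b};\\ &\text{some }y^\circ\in X_{\bar b}\text{ has }d_b(a,y^\circ)<0\text{ for all }a\notin B_b.\end{aligned}\tag{1}$$

## 4 Warm-up: When Repetition Does Not Help

A repeated zero-sum game has the same value as its stage game. An optimal strategy must begin with an optimal stage action, since otherwise the opponent exploits the first round and plays optimally afterwards.

**Lemma 1.** *In an envy-proof Nash equilibrium of a finite or discounted repetition, both players have the same utility and both first-round actions are safe. The continuation after any history of positive probability is again an envy-proof Nash equilibrium.*

*Proof.* An envy-proof profile is a saddle point of the repetition of the zero-sum game $d_0$, whose value is 0. This gives the first two claims. A profitable deviation from a continuation reached with positive probability extends to a profitable deviation in the whole game. This holds both for utility and for lead. ∎

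**Theorem 1.** *A finite repetition of $G$ has an envy-proof Nash equilibrium if and only if $G$ has one. A finite or discounted repetition of $G$ has an immune Nash equilibrium if and only if $G$ has one.*

*Proof.* Playing a fixed profile in every round preserves all three notions. Conversely, Lemma 1 applied to the last round gives the first statement. An immune Nash equilibrium is a saddle point of the repeated zero-sum game $u_b$ for each $b$. Its first round is thus a saddle point of both stage games, which makes it an immune Nash equilibrium of $G$. ∎

## 5 On Existence for Patient Players

Let $E_\delta$ be the set of $v$ such that $G_\delta$ has an envy-proof Nash equilibrium with utilities $(v,v)$.

**Definition 5.1 (Payoff bounds).** For $x=(x_0,x_1)\in X_0\times X_1$, let
$$S(x)=\{u_b(a,x_{\bar b}) : b\in\{0,1\},\ a\in\operatorname{supp}x_b\}.$$
Put
$$F=\max_{x\in X_0\times X_1}\min S(x),\qquad L=\min_{x\in X_0\times X_1}\max S(x).$$
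The *safe minmax* of $\mathcal P_b$ is
$$m_b=\max\Big\{\ \sup_{\lambda\ge0}\operatorname{val}(u_b+\lambda d_b),\ \ \min_{y\in X_{\bar b}}\max_{a\in B_b}u_b(a,y)\Big\}.$$
Finally, let $\underline v=\max\{L,m_0,m_1\}$.

Once we fix sets containing the two supports, the problems defining $F$ and $L$ become linear programs. So both optima are attained.

It is not enough to compare $\underline v$ with $F$. In Figure 1 and all nearby games, an equilibrium exists although $L=F$. The next definition settles such ties. Fix a deviator $\mathcal P_b$ and a level $v$, and put
$$M_q=q(u_b-v)+(1-q)d_b,\qquad 0\le q\le1.$$
Thus $q=0$ describes an envious deviator and $q=1$ a selfish one.

**Definition 5.2 (Ladder).** A *ladder against $\mathcal P_b$ at level $v$* consists of numbers $0=q_0\le q_1<\dots<q_k=1$ and mixed actions $y_1,\dots,y_k$ of $\mathcal P_{\bar b}$, with $k\ge1$, such that
$$M_qy_l\le0\quad\text{for all }q\in[q_{l-1},q_l],\quad\text{with strict inequality when }q>q_1.$$
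We call the $y_l$ *rungs* and say that $y_1$ *starts* the ladder.

In Figure 1, idle on $[0,\frac12]$ and raid on $[\frac12,1]$ form a ladder at level 0.

**Theorem 2.** *Let $G$ be any finite two-player game, normalized as in Section 3.*

1. *$E_\delta\subseteq[\underline v,F]$ for every $\delta$.*
2. *If $\underline v<\alpha<F$, then $[\alpha,F]\subseteq E_\delta$ for all $\delta$ close to 1.*
3. *The following are equivalent:*
   - *(a) $E_\delta\neq\emptyset$ for some $\delta$.*
   - *(b) $E_\delta\ne\emptyset$ for all $\delta$ close to 1.*
   - *(c) Either $\underline v<F$, or there is $x\in X_0\times X_1$ with $S(x)=\{F\}$ such that, for both $b$, $x_{\bar b}$ starts a ladder against $\mathcal P_b$ at level $F$.*

*In particular, when (c) holds, $E_\delta$ converges to $[\underline v,F]$ in Hausdorff distance as $\delta\to1$.*

For typical games the ladders can be eliminated from the statement.

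**Corollary 3.** *Fix $A_0,A_1$. For Lebesgue-almost every game, conditions (a)–(c) hold if and only if $G$ has a pure envy-proof profile $a^*$ such that*
$$\operatorname{val}(u_b-\theta u_{\bar b})\le u_b(a^*)-\theta u_{\bar b}(a^*)\qquad\text{for both }b\text{ and all }\theta\in[0,1].$$
*Here both utilities are evaluated at the same outcome, and $\mathcal P_b$ is the maximizer.*

We first analyze punishments, and then prove the two statements.

### 5.1 Safe Punishments

We will often use the following *completion step*. Suppose $\operatorname{val}(M_q)<0$ throughout $[r,1]$. The relatively open sets $\{q:M_qy<0\}$ cover this interval. Hence each cell of a sufficiently fine subdivision lies in one of them, and a ladder built up to $r$ can be completed up to 1.

**Lemma 2.** *Fix $b$, $v$ and a mixed action $y$ of $\mathcal P_{\bar b}$. Call a strategy of $\mathcal P_{\bar b}$ deterring if every reply gives $U_b\le v$ and $U_b-U_{\bar b}\le0$.*

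1. *If a deterring strategy begins with $y$ for some $\delta$, then $y$ starts a ladder.*
2. *If $y$ starts a ladder, then for all $\delta$ close to 1 there is a deterring strategy that begins with $y$. It keeps playing $y$ as long as $\mathcal P_b$ uses actions $a$ with $u_b(a,y)=v$ and $d_b(a,y)=0$.*

*Proof.* Put $\eta=(1-\delta)/\delta$, and let $g_{a,y}$ be the affine function $q\mapsto M_q(a,y)$. Say that a strategy *guarantees* an affine function $w$ on $[0,1]$ if, for every $q$, every reply has discounted $M_q$-payoff at most $w(q)$. It suffices to check $q=0$ and $q=1$. A strategy is deterring exactly when it guarantees 0.

*Part 1.* Let $W$ be the set of affine functions that can be guaranteed. It is closed under increasing a function. It is convex, because strategies can be mixed (Kuhn's theorem). It is closed, because the strategy space is compact in the product topology and payoffs are continuous. Every member dominates a member of a fixed compact subset of $W$, since payoffs are bounded.

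Suppose a strategy begins with some $\tilde y$ and guarantees $w$. Let the deviator play $a$ and then reply optimally, separately for $q=0$ and $q=1$. This gives $(1-\delta)g_{a,\tilde y}+\delta\bar w\le w$, where $\bar w\in W$ is the $\tilde y$-average of the best guarantees of the continuation strategies. Hence
$$w+\eta(w-g_{a,\tilde y})\in W\qquad\text{for every }a.\tag{2}$$

Let $h(q)=\min_{w\in W}w(q)$. This function is continuous, and $\operatorname{val}(M_q)\le h(q)\le0$. In particular $h(0)=0$. Let $z$ be its largest zero, so that $\operatorname{val}(M_q)<0$ for $q>z$. Applying (2) to $w=0$ gives
$$g_{a,y}(q)\le-h(q)/\eta.\tag{3}$$
Therefore $M_qy\le0$ at $0$ and at $z$, and hence on $[0,z]$. If $z=1$, then $y$ alone is a ladder.

Suppose $z<1$, and let $\Phi=\{w\in W:w(z)=0\}$. The set $\Phi$ is closed and contains 0. Its slopes are bounded below, because $w(1)$ is. Let $w^*\in\Phi$ have the least slope $\rho\le0$.

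*Case $\rho=0$.* For $q>z$, choose $w_q$ in the compact subset with $w_q(q)=h(q)$. Since $w_q(z)\ge0$,
$$0>h(q)\ge(q-z)\cdot\operatorname{slope}(w_q).$$
Every limit point of $w_q$ as $q\downarrow z$ lies in $\Phi$, so it has nonnegative slope. Thus $h(q)=o(q-z)$. By (3), each $g_{a,y}$ that vanishes at $z$ has nonpositive slope. So $M_qy\le0$ on $[0,q_1]$ for some $q_1\in(z,1)$. Now apply the completion step.

*Case $\rho<0$.* Let $y'$ begin a strategy that guarantees $w^*$. Evaluating (2) at $z$ gives $g_{a,y'}(z)\le0$. If equality holds, the function in (2) lies in $\Phi$. Its slope is then at least $\rho$, which forces $\operatorname{slope}(g_{a,y'})\le\rho<0$. Hence $M_qy'<0$ on some interval $(z,q_2]$. Take $q_1=z$, $y_1=y$ and $y_2=y'$, and apply the completion step.

*Part 2.* Given a ladder and $\epsilon>0$, define
$$w_1=0,\qquad w_{l+1}(q)=w_l(q)+\epsilon(q_l-q),\qquad h^*=\min_{l\le k} w_l.$$
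Then $w_l=h^*$ on $[q_{l-1},q_l]$, and $w_l>h^*$ elsewhere in $[0,1]$.

Fix $\epsilon$ so small that $w_l\ge g_{a,y_l}$ at $q_{l-1}$ and $q_l$, for all $l$ and $a$. This is possible because $h^*=0$ at breakpoints up to $q_1$, while the ladder inequalities are strict at the others.

For all small $\eta$, we then have
$$w_l+\eta(w_l-g_{a,y_l})\ge h^*\qquad\text{on }[0,1].$$
Indeed, it suffices to check the breakpoints. Those in $[q_{l-1},q_l]$ were just handled, and at the others $w_l>h^*$.

By the minimax theorem, an affine function lying above $\min_l w_l$ lies above a convex combination of the $w_l$. So there are distributions $\pi_{l,a}$ on the rungs with
$$(1-\delta)g_{a,y_l}+\delta\sum_j\pi_{l,a}(j)\,w_j\le w_l.\tag{4}$$
When $g_{a,y_1}$ is identically zero, we let $\pi_{1,a}$ be concentrated on rung 1.

The strategy starts on rung 1. On rung $l$ it plays $y_l$, observes the opponent's action $a$, and draws its next rung from $\pi_{l,a}$. Iterating (4) shows that it guarantees $w_1=0$, even against an opponent who sees the rung. ∎

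**Lemma 3.** *If there is a ladder against $\mathcal P_b$ at level $v$, then $v\ge m_b$. There is one with $q_1=0$ if and only if $v>m_b$.*

*Proof.* A ladder gives $\operatorname{val}(M_q)\le0$ for all $q$. Dividing by $q>0$ gives $\operatorname{val}(u_b+\lambda d_b)\le v$ for all $\lambda\ge0$. The rung $y_l$ with $q_{l-1}=0<q_l$ is safe, and (1) shows that $u_b(a,y_l)\le v$ for $a\in B_b$. Thus $v\ge m_b$.

If $q_1=0$, every endpoint inequality that involves $v$ is strict. The ladder then survives a small decrease in $v$, so $v>m_b$.

Conversely, let $v>m_b$. Mix a minimizer of the second term of $m_b$ with a little of $y^\circ$ from (1). This gives a safe $y$ with $u_b(a,y)<v$ on $B_b$ and $d_b(a,y)<0$ off $B_b$. So $M_qy<0$ on some interval $(0,q_2]$. Take $q_1=0$ and $y_1=y_2=y$. The first term of $m_b$ gives $\operatorname{val}(M_q)<0$ for all $q>0$, so the completion step applies. ∎

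### 5.2 Proof of Theorem 2

*Part 1.* Take an equilibrium with payoff $v\in E_\delta$ and first round $x$. Both strategies are deterring at level $v$, so $v\ge m_0,m_1$ by Lemmas 2 and 3.

By Lemma 1, $x\in X_0\times X_1$, and each action pair in the support has a continuation payoff $c\in E_\delta$. A player is indifferent among the actions she uses, so
$$v=(1-\delta)u_b(a,x_{\bar b})+\delta\,\mathbb E[c\mid a_b=a]\qquad\text{for }a\in\operatorname{supp}x_b.\tag{5}$$
Choosing $b,a$ that attain $\min S(x)$ gives $v\le(1-\delta)F+\delta\sup E_\delta$. Hence $\sup E_\delta\le F$. Choosing $b,a$ that attain $\max S(x)$ gives $\inf E_\delta\ge L$ in the same way.

*Part 2.* The players share one continuation payoff, which must make both of them indifferent. Let $x\in X_0\times X_1$, and let $e$ be either $\min S(x)$ or $\max S(x)$. On the supports put
$$r_b(a)=u_b(a,x_{\bar b})-e.$$
These numbers are all nonnegative or all nonpositive. Their means under $x_0$ and $x_1$ are the same number $\bar r$, because the lead at $x$ is zero. Define
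$$R(a_0,a_1)=r_0(a_0)\,r_1(a_1)/\bar r,$$
with $R=0$ if $\bar r=0$. Then $R$ has the same weak sign as the $r_b$, and $\mathbb E[R\mid a_b]=r_b(a_b)$ for both $b$.

Play is governed by a state $v\in[\alpha,F]$. In the upper half of this interval, use a pair $x$ attaining $F$, with $e=F$. In the lower half, use a pair attaining $L$, with $e=L$. After actions in the supports, move to the state
$$c=v-\eta\,\big(e-v+R(a_0,a_1)\big).\tag{6}$$
This step has size $O(\eta)$. It is weakly downward in the upper half and weakly upward in the lower half. So the state stays in $[\alpha,F]$ for $\delta$ close to 1.

Substituting (6) verifies (5). Hence each player earns $v$ from state $v$, whichever actions she chooses within the supports.

Fix $\alpha'\in(\underline v,\alpha)$. If a player leaves her support, her opponent switches forever to a deterring strategy at level $\alpha'$, which exists by Lemmas 3 and 2. From the round of that deviation on, she earns at most $(1-\delta)\max u_b+\delta\alpha'$. This is at most $\alpha$ for $\delta$ close to 1, so the profile is a Nash equilibrium.

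It is also envy-proof. The opponent plays safe actions until the switch, and afterwards holds the deviator's lead to at most 0.

*Part 3.* Clearly (b) implies (a).

Assume (a), and suppose $\underline v\ge F$. By Part 1, $E_\delta=\{F\}$. Equation (5) then gives $S(x)=\{F\}$ for the first round $x$ of an equilibrium, and Lemma 2 supplies the ladders. So (c) holds.

Assume (c). If $\underline v<F$, Part 2 gives (b). Otherwise let both players use the strategies of Lemma 2 at level $F$. By (1) and $S(x)=\{F\}$, they play $x$ forever and earn $F$. Both strategies are deterring, so (b) holds. ∎

### 5.3 Proof of Corollary 3

The matrices with unique optimal strategies contain an open dense set [BKS50]. The remaining matrices form a semialgebraic set with empty interior, which has measure zero. So we may assume $X_0\times X_1=\{x\}$.

Suppose some $x_b$ is not pure. With $d_b$ fixed, almost every $u_b$ gives different utilities to two actions in its support. Then $F<L$, and both sides of the equivalence fail.

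Now suppose $x=a^*$ is pure, so $F=L=u_b(a^*)$. With $q=1-\theta$, the stated inequalities say that $\operatorname{val}(M_q)\le0$ for all $q$, at level $F$. They are necessary for a ladder. We show that, outside a null set, they imply that $j=a^*_{\bar b}$ starts one.

Let $z$ be the largest $q$ for which column $j$ of $M_q$ is nonpositive. By (1), $z>0$. If $z=1$, or if $\operatorname{val}(M_q)<0$ throughout $[z,1]$, then $j$ starts a ladder. Call the game *exceptional* if the stated inequalities hold but neither alternative does.

Take an exceptional game, and subtract $t>0$ from both utilities in all columns other than $j$. This preserves $d_b$, $a^*$ and $z$. We claim that the new value is negative throughout $[z,1]$.

For $q>z$, choose $y_q$ with $M_qy_q\le0$ in the original game. It puts positive mass outside $j$, so the subtraction makes every row negative.

For $q=z$, let $\hat y_q$ be $y_q$ conditioned on avoiding $j$, and let $\hat y$ be a limit point as $q\downarrow z$. Consider a row $a$ with $M_z(a,j)=0$. Since $M_0(a,j)\le0$, we have $M_q(a,j)\ge0$ for $q>z$, and therefore $M_q(a,\hat y_q)\le0$. So $M_z(a,\hat y)\le0$, and the subtraction makes this strict. Mixing $j$ with a little of $\hat y$ now makes every row negative. This proves the claim.

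Each line in this direction therefore contains at most one exceptional game. For each of the finitely many $(a^*,b)$, the exceptional set is semialgebraic, and it is null by Fubini's theorem. ∎

## 6 On Computational Complexity

**Theorem 4.** *Given a two-player game with rational utilities written in binary, deciding whether $G_\delta$ has an envy-proof Nash equilibrium for some $\delta$ (equivalently, for all $\delta$ close to 1) is $\mathrm{P}^{\mathrm{NP}}$-complete under polynomial-time many-one reductions. This remains true for symmetric games.*

The idea is that the best sustainable payoff $F$ and the safe minmax $m_b$ can encode two unrelated NP-hard maximization problems. An equilibrium exists when the first optimum exceeds the second.

### 6.1 Proof of Theorem 4: Hardness

Krentel [Kre88] proved the following problem $\mathrm{P}^{\mathrm{NP}}$-complete: given a formula $\chi(z_1,\dots,z_m)$, decide whether it is satisfiable and its lexicographically largest satisfying assignment has $z_m=1$.

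Give $z_k$ the weight $\omega_k=2^{m-k}$, and set
$$\phi=(\chi\wedge z_m)\vee(z=0),\qquad\psi=(\chi\wedge\neg z_m)\vee(z=0).$$
Using auxiliary variables of weight zero, write both as CNFs on $n$ variables with at most three literals per clause. Both are satisfiable. Let $\operatorname{opt}$ denote the largest weight of a satisfying assignment, and put $\Omega=\sum_k\omega_k\ge1$. The answer for $\chi$ is yes exactly when $\operatorname{opt}(\phi)>\operatorname{opt}(\psi)$.

We build a symmetric game, so we drop the subscript $b$.

**The core.** The core actions are the $2n$ literals, a default action $\bot$, and the *tests*. A test is a set $C$ of literals that is either a clause of $\phi$ or a pair $\{z_k,\neg z_k\}$. Put $\omega(z_k)=\omega_k$, $\omega(\neg z_k)=0$ and $K=2n(2n\Omega+1)$. With brackets denoting indicators, define:

- $u(\ell,\ell')=n\omega(\ell)+n\omega(\ell')-n^2\omega(\ell)[\ell'=\ell]-K[\ell'=\neg\ell]$ for literals $\ell,\ell'$;
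- $u(\ell,C)=n[\ell\in C]-2$ and $u(\ell,\bot)=-1$;
- $u(C,a)=u(\bot,a)=-1$ for every core action $a$.

Thus $d(\ell,C)=-d(C,\ell)=n[\ell\in C]-1$, and all other leads within the core are zero.

**Claim 1.** *Suppose every action outside the core has lead $-1$ against every core action. Then safe actions are supported in the core, $\bot$ is safe, and $L\le-1$. For any CNF $\phi$, we have $F=\operatorname{opt}(\phi)$ if $\phi$ is satisfiable, and $F=-1$ otherwise.*

*Proof.* Any mass outside the core loses to $\bot$. The action $\bot$ is safe and $S(\bot,\bot)=\{-1\}$, so $L\le-1\le F$.

A distribution on literals is safe exactly when every test has mass at least $1/n$. In particular, the uniform distribution on a satisfying assignment is safe. Against it, each of its literals $\ell$ earns $n\omega(\ell)$, plus the weight of the assignment, minus $n\omega(\ell)$. So $F\ge\operatorname{opt}(\phi)$ if $\phi$ is satisfiable.

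Conversely, let $x$ be a safe pair with $\min S(x)>-1$. Both supports consist of literals, so each player gives each variable mass exactly $1/n$. If one player gives $\ell$ mass at least $1/(2n)$, the other earns at most $2n\Omega-K/(2n)=-1$ from $\neg\ell$. That other player therefore avoids $\neg\ell$ and gives $\ell$ mass $1/n$. By the same argument, so does the first player.

Both players thus use the uniform distribution on the same assignment. The clause tests show that it satisfies $\phi$, and $\min S(x)$ is its weight. ∎

**The punishment gadget.** Consider the $N=n+\binom n2$ real variables $\xi=((z_k),(p_{kl})_{k<l})$, ranging over the simplex $\{\xi\ge0,\ \sum_i\xi_i\le N\}$. Put
$$\Gamma=\sum_{k=1}^n4^k,\qquad t(z)=\sum_k4^kz_k,\qquad s(\xi)=\sum_k16^kz_k+2\sum_{k<l}4^{k+l}p_{kl}.$$
A *sanction* is one of the following functions $c(\xi,\lambda)$:

- the zero function;
- $1-z_k$, for each $k$;
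- $p_{kl}-z_k-z_l+1$, for each $k<l$;
- for each clause of $\psi$, the sum of the values of its literals minus 1, where $\neg z_k$ has value $1-z_k$;
- $t(z)-\lambda$;
- $\lambda t(z)-s(\xi)$.

A *bait* is one of the $N+1$ vertices of the simplex. Let $\epsilon=1/(60\Gamma^2\Omega)$. Define matrices $A',D'$, with baits as rows and sanctions as columns, by
$$A'(\xi,c)+\lambda D'(\xi,c)=\omega\cdot z+\tfrac12+\frac{N\Omega}{\epsilon}\,c(\xi,\lambda).\tag{7}$$
The right side is affine in $\lambda$, so the matrices are well defined. It is also affine in $\xi$, so (7) remains valid when a mixture of baits is identified with a point of the simplex.

**Claim 2.** *For all $\lambda\ge0$, $\operatorname{val}(A'+\lambda D')\le\operatorname{opt}(\psi)+\frac34$. For some $\lambda^*\in[0,\Gamma]$, this value is at least $\operatorname{opt}(\psi)+\frac12$.*

*Proof.* For the lower bound, take an optimal assignment $z$, with $p_{kl}=z_kz_l$ and $\lambda^*=t(z)$. Then $s=t^2$ and every sanction is nonnegative.

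For the upper bound, suppose some $\xi$ earns more than $\operatorname{opt}(\psi)+\frac34$ against every sanction. Since $\omega\cdot z\le N\Omega$, every sanction is at least $-\epsilon$. Put $\bar z_k=\min(z_k,1)$ and $\theta_k=\bar z_k(1-\bar z_k)$. Then $0\le z_k-\bar z_k\le\epsilon$.

For $a,a'\in[0,1]$ we have
$$aa'-\max(0,a+a'-1)=\min\{aa',(1-a)(1-a')\}\le a'(1-a').$$
The last step averages the two terms with weights $1-a'$ and $a'$. Hence $p_{kl}\ge\bar z_k\bar z_l-\theta_l-\epsilon$. Since $2\sum_{k<l}4^{k+l}\le\frac23 16^l$ for each $l$, we obtain
$$s(\xi)\ge t(\bar z)^2+\sum_l\theta_l-\epsilon\Gamma^2.$$
The last two sanctions, together with $t(z)\le t(\bar z)+\epsilon\Gamma\le2\Gamma$, give
$$s(\xi)\le(t(z)+\epsilon)\,t(z)+\epsilon\le t(\bar z)^2+6\epsilon\Gamma^2.$$
Therefore $\theta_l\le7\epsilon\Gamma^2$. So each $z_l$ is within $2\theta_l+\epsilon\le15\epsilon\Gamma^2=1/(4\Omega)$ of 0 or 1.

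Round $z$ to the nearest assignment. A violated clause would have had literal values summing to at most $\frac34<1-\epsilon$, so the assignment satisfies $\psi$. Thus $\omega\cdot z\le\operatorname{opt}(\psi)+\frac14$. Against the zero sanction, $\xi$ then earns at most $\operatorname{opt}(\psi)+\frac34$, a contradiction. ∎

**The full game.** Let $H=\Gamma+\Omega+1$. The table gives the row player's utility.

| | core action | bait $\xi'$ | sanction $c'$ |
|---|---|---|---|
| **core action** | as above | $H+1$ | $-H$ |
| **bait $\xi$** | $H$ | $H$ | $A'(\xi,c')$ |
| **sanction $c$** | $-H-1$ | $A'(\xi',c)-D'(\xi',c)$ | $-H$ |

The game has polynomial encoding length. The lead of baits over sanctions is $D'$. Both kinds of action have lead $-1$ against the core, so Claim 1 gives $F=\operatorname{opt}(\phi)$ and $L\le-1$.

We now estimate $m_b$. Its second term is at most $-1$, as witnessed by $\bot$. For its first term, consider $u+\lambda d$.

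- If $\lambda\ge H$, the column $\bot$ holds every row to at most 0.
- If $\lambda\le H$, an optimal mixture of sanctions holds the baits to at most $\operatorname{opt}(\psi)+\frac34$, and all other rows to at most 0.
- At $\lambda^*$, the mixture of baits from Claim 2 earns at least $\operatorname{opt}(\psi)+\frac12$ against sanctions. Against all other columns it earns at least $H-\Gamma=\Omega+1$.

Hence
$$\operatorname{opt}(\psi)+\tfrac12\le\underline v\le\operatorname{opt}(\psi)+\tfrac34.$$
Both optima are integers. So $\underline v<F$ if $\operatorname{opt}(\phi)>\operatorname{opt}(\psi)$, and $\underline v>F$ otherwise. Theorem 2 completes the reduction. ∎

### 6.2 Proof of Theorem 4: Membership

We use standard facts about univariate integer polynomials [BPR06]. Real roots can be isolated and compared in polynomial time, and the sign of a polynomial at such a root can be found in polynomial time. Distinct roots of polynomials of polynomial degree and bit size are at least $2^{-\mathrm{poly}}$ apart.

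Consider a bounded linear system whose coefficients are affine in a parameter $q$. It is feasible exactly when it has a feasible basis $\beta$. By Cramer's rule, the set $Z_\beta$ of $q\in[0,1]$ at which $\beta$ is a feasible basis is described by sign conditions on such polynomials. So feasibility at a given algebraic $q$ is in NP. Strict inequalities are handled by a slack variable in $[0,1]$ that must be positive at the guessed vertex.

We test condition (c) of Theorem 2 in three steps.

*Step 1.* Normalize the game by linear programming. Each of $F$ and $L$ is the optimum of a linear program indexed by a pair of action sets, so it is a rational of polynomial size. Compute both by binary search with the NP oracle, followed by rational reconstruction.

*Step 2.* For each $b$, at level $F$, compute
$$\zeta_b=\max\{q\in[0,1]:\operatorname{val}(M_q)\ge0\}.$$
This set is closed and contains 0. It is the union of the sets $Z_\beta$ for the system "$x$ is a distribution and $x^{\mathsf T}M_q\ge0$." Hence "$\zeta_b\ge r$" is an NP question for rational $r$.

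Binary search gives a lower approximation $r$ whose error is below the root separation bound. Use the oracle to find $\beta$ with $Z_\beta\cap[r,1]\ne\emptyset$. Both $\sup Z_\beta$ and $\zeta_b$ are 0, 1 or roots of the polynomials above. They therefore coincide, and we obtain $\zeta_b$ exactly.

*Step 3.* Write $\zeta=\zeta_b$. A safe $y$ starts a ladder if and only if $M_\zeta y\le0$ and one of the following holds:

- (i) $\zeta=1$.
- (ii) Every $g_{a,y}$ that vanishes at $\zeta$ has nonpositive slope.
- (iii) Some $y'$ has $M_\zeta y'\le0$, and every $g_{a,y'}$ that vanishes at $\zeta$ has negative slope.

Indeed, every ladder has $q_1\ge\zeta$. If $q_1>\zeta$, then (ii) holds. If $q_1=\zeta<1$, then (iii) holds with $y'=y_2$. Conversely, (i) gives a ladder with one rung. For $\zeta<1$, (ii) gives a first rung reaching beyond $\zeta$, and (iii) gives a second rung doing so. The completion step finishes both cases.

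By the same argument and Lemma 3, $m_b<F$ if and only if $\zeta_b=0$ and (iii) holds.

Now guess sets containing the supports of $x_0,x_1$, the applicable alternatives, and the sets of vanishing rows. All remaining conditions become linear systems, each involving only one of $\zeta_0,\zeta_1$. So both alternatives of condition (c) can be decided with the NP oracle. ∎

## 7 Credible Threats

A player who is carrying out a ladder punishment need not be playing a best reply. Call a profile *perfect* if its continuation after every history is an envy-proof Nash equilibrium. Define
$$m^*=\max_b\ \min_{y\in X_{\bar b}}\ \max_{a\in A_b}u_b(a,y),$$
which can be computed by linear programming.

**Theorem 5.** *Let $G$ be a finite two-player game, normalized as in Section 3.*

1. *The payoff of every perfect profile of $G_\delta$ lies in $[m^*,F]$.*
2. *If $m^*<\alpha<F$, then for all $\delta$ close to 1, every payoff in $[\alpha,F]$ is attained by a perfect profile.*
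3. *If $m^*\ge F$, then $G_\delta$ has a perfect profile if and only if $G$ has an envy-proof Nash equilibrium.*

*For rational games, deciding whether a perfect profile exists for some $\delta$ is NP-complete, even in the symmetric case.*

*Proof.* The upper bound $F$ comes from Theorem 2. Let $\underline c$ be the infimum of perfect payoffs. A player may best-respond to the first safe action of her opponent and then conform. So every perfect payoff is at least $(1-\delta)m^*+\delta\underline c$, and hence $\underline c\ge m^*$.

For Part 2, modify the construction (6) in two ways. In the lower half, use a pair $x$ whose components attain the two minima in $m^*$, with $e=\max S(x)\le m^*$. After any action outside the supports, move to state $\alpha$.

Leaving the support for one round earns at most $(1-\delta)m^*+\delta\alpha\le\alpha$ in the lower half. In the upper half it earns at most $(1-\delta)\max u_b+\delta\alpha$, which is below the midpoint for $\delta$ close to 1. By (5) and the one-shot deviation principle, every continuation is a Nash equilibrium. Every prescribed action is safe, so every continuation is envy-proof.

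For Part 3, suppose a perfect profile exists. All its continuation payoffs equal $F$, so its first round is a Nash equilibrium of $G$ in safe actions. Conversely, playing such an equilibrium in every round is perfect.

The problem is in NP, since a pair of supports and a solution of a linear program certify either $F>m^*$ or a one-shot envy-proof Nash equilibrium. For hardness, take the core of Section 6.1 for an arbitrary CNF $\phi$ with unit weights. Add one action that always earns $-\frac12$ and against which every core action earns $\frac12$. Then $m^*=-\frac12$, attained by $\bot$. By Claim 1, $F\ge0$ if $\phi$ is satisfiable and $F=-1$ otherwise. ∎

We leave open the complexity of existence for a prescribed discount factor, and the corresponding questions for coalitional envy-proofness with more than two players.
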